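\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}

\title{A short proof of the efficiency bound for stochastic\\
score functions of Gaussian processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the score equations of a Gaussian process when the trace term
is replaced by an average of $N$ random quadratic forms. Stein, Chen and
Anitescu showed that this replacement inflates the covariance matrix of the
score by a factor of at most $1+(\kappa+1)^2/(4N\kappa)$, where $\kappa$ is
the condition number of the covariance matrix of the data. Their proof
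expands two traces in an eigenbasis and maximizes the ratio of the resulting
sums. Here, that calculation is replaced by one application of
$2\langle X,Y\rangle\le\|X\|^2+\|Y\|^2$. The hypotheses and the constant are
unchanged, and an example shows that the constant is attained. We also give
brief derivations of the companion results for symmetrized equations and for
dependent designs.
\end{abstract}

\section{Introduction}

Fitting a Gaussian process to a large data set by maximum likelihood is
expensive, and in practice some part of the calculation is often
approximated. One then wants to know how much statistical efficiency has
been given up.

Suppose the data are $Z\sim N(0,K(\theta))$, where $K=K(\theta)$ is an
$n\times n$ positive definite matrix depending differentiably on
$\theta\in\R^p$. With $K_i=\partial K/\partial\theta_i$, the score function
has components
\begin{equation}\label{score}
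s_i(\theta)=\tfrac12 Z'K^{-1}K_iK^{-1}Z-\tfrac12\tr(K^{-1}K_i),
\qquad i=1,\ldots,p.
\end{equation}
For an iterative linear solver, the costly part is the trace.
\citet{acw} estimate it by the method of \citet{hutchinson}. Take vectors
$U_1,\ldots,U_N\in\R^n$, independent of $Z$, whose $Nn$ entries are
independent random signs, each equal to $\pm1$ with equal probability, and
set
\begin{equation}\label{ascore}
g_i(\theta,N)=\frac12 Z'K^{-1}K_iK^{-1}Z
-\frac1{2N}\sum_{j=1}^N U_j'K^{-1}K_iU_j .
\end{equation}
The main theorem of \citet{sca} bounds the covariance matrix of
(\ref{ascore}) by a multiple of that of (\ref{score}), the multiple
depending only on $N$ and the condition number $\kappa$ of $K$. Our purpose
is to give a simpler proof of this theorem.

The difficulty is that $W=K^{-1}A$ need not be symmetric when $A$ is. The
variance of the exact score involves $\tr(W^2)$, whereas that of the trace
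estimate also involves $\tr(WW')$, so one has to show that
\begin{equation}\label{key}
\tr(WW')\le\tfrac12(\kappa+\kappa^{-1})\tr(W^2).
\end{equation}
We know of two earlier routes to (\ref{key}) and describe them in turn.

\citet{sca} rotate the matrices $K_i$ to an eigenbasis of $K$ and write both
traces as weighted double sums. They pair the off-diagonal terms, regard the
quotient of the two sums as a function of the squared entries, and maximize
it by locating the largest ratio of weights. Theirs is the only proof of the
statistical theorem that we have seen.

The second route is through matrix analysis. \citet[Proposition 1.9]{bourin}
proves a trace inequality of Gr\"uss type for a normal matrix and a pair of
Hermitian matrices. Applied to $K^{-1/2}AK^{-1/2}$ and the pair
$(K,K^{-1})$, it yields (\ref{key}) with the same constant, so this
inequality predates its statistical use. Bourin constructs a semi-inner
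product on Hermitian matrices, uses the Cauchy--Schwarz inequality to reduce
to the case in which the two members of the pair coincide, and settles that
case with a double sum in an eigenbasis.

Related statistical work concerns the advantages of symmetrizing the trace
estimate. \citet{gas} quote the bound of \citet{sca} and study these
advantages numerically. \citet{mmb} apply the Cauchy--Schwarz inequality to
$W$ and $W'$ to obtain $\tr(W^2)\le\tr(WW')$, which is the comparison
opposite to (\ref{key}).

The proof given here uses none of these results. We write $\tr(WW')$ as the
inner product of two matrices, chosen so that bounding it by the mean of
their squared norms already gives the sharp constant. Two ingredients are
borrowed. The variance of a quadratic form in random signs goes back to
\citet{hutchinson}. Rescaling a matrix and its inverse before applying the
arithmetic--geometric mean inequality is a classical way to prove the
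Kantorovich inequality; see \citet{newman} and \citet{ptak}. What we add is
the choice of the two matrices that makes this device prove (\ref{key}).

Section~\ref{secvar} states the theorem, explains the idea of the proof and
shows that the constant cannot be lowered. Section~\ref{secdep} treats
dependent $U_j$'s, and Section~\ref{secdisc} compares the argument with the
earlier ones. The proofs are in the Appendix.

\section{Variance of the approximate score function}\label{secvar}

For real $n\times n$ matrices, let $\langle X,Y\rangle=\tr(X'Y)$ and
$\|X\|^2=\langle X,X\rangle$. For symmetric matrices, $X\preceq Y$ means
that $Y-X$ is positive semidefinite. Let $\lambda_{\min}$ and
$\lambda_{\max}$ be the extreme eigenvalues of $K$, so that
$\kappa=\lambda_{\max}/\lambda_{\min}$. The only statistical fact we need is
that the exact score has mean zero and covariance matrix equal to the Fisher
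information matrix $\I(\theta)$, whose entries are
$\I_{ij}(\theta)=\frac12\tr(K^{-1}K_iK^{-1}K_j)$ \citep[page 179]{stein}.
The following is Theorem 2.1 of \citet{sca}.

\begin{theorem}\label{tmain}
For every $N\ge1$,
\begin{equation}\label{bound}
\cov_\theta\{g(\theta,N)\}\preceq
\biggl\{1+\frac{(\kappa+1)^2}{4N\kappa}\biggr\}\I(\theta).
\end{equation}
\end{theorem}

The idea of the proof is as follows. Put $B=K^{-1/2}AK^{-1/2}$, so that
$\tr(W^2)=\tr(B^2)$. For any positive multiple $H$ of $K$, we have
$\tr(WW')=\langle BH^{-1},HB\rangle$. Because $B$ is symmetric, the squared
norms of these two factors add up to the single trace
$\tr\{B(H^2+H^{-2})B\}$. Taking the multiple whose extreme eigenvalues are
reciprocals gives (\ref{key}).

The theorem is usually read as a statement about efficiency. If $K$ is twice
differentiable, the Jacobian of $g$ has expectation $-\I(\theta)$, as does
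that of $s$. When $\I(\theta)$ is nonsingular, inverting (\ref{bound})
therefore bounds the Godambe information of the equations $g(\theta,N)=0$
from below:
\[
\I(\theta)\bigl[\cov_\theta\{g(\theta,N)\}\bigr]^{-1}\I(\theta)\succeq
\biggl\{1+\frac{(\kappa+1)^2}{4N\kappa}\biggr\}^{-1}\I(\theta).
\]

The constant is attained for every condition number and every $N$. Given
$c\ge1$, take $p=1$ and
\begin{equation}\label{example}
K(\theta)=\begin{pmatrix}c&\theta\\ \theta&1\end{pmatrix}.
\end{equation}
At $\theta=0$ we have $\kappa=c$, $\I=1/c$ and
$U_j'K^{-1}K_1U_j=(1+1/c)U_{j1}U_{j2}$. Hence the variance of $g$ is
$1/c+(1+1/c)^2/(4N)$, which is the right side of (\ref{bound}).

\citet{sca} also state that the factor in (\ref{bound}) becomes $1+1/N$ if
$K^{-1}K_i$ is replaced by $(G')^{-1}K_iG^{-1}$ in the sum in
(\ref{ascore}), where $G'G=K$. To see this, note that the replacement makes
the matrix $W$ of the Appendix symmetric without changing $\tr(W)$ or
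$\tr(W^2)$. Then $\tr(WW')=\tr(W^2)$, and (\ref{split}) and (\ref{signs})
give the claim.

\section{Dependent sampling designs}\label{secdep}

The second theorem of \citet{sca} concerns the following design. Let $n=Nm$,
and divide $1,\ldots,n$ into $m$ consecutive blocks of length $N$. Suppose
$\beta_1,\ldots,\beta_N\in\{-1,1\}^N$ satisfy $\sum_j\beta_j\beta_j'=NI$.
If $k$ is the $a$th index of block $r$, let the $k$th entry of $U_j$ be
\begin{equation}\label{design}
U_{jk}=x_kY_{jr}\beta_{ja},
\end{equation}
where all the $x_k$'s and $Y_{jr}$'s are independent random signs,
independent of $Z$. Write $g^d(\theta,N)$ for (\ref{ascore}) computed with
these vectors.

\begin{theorem}\label{tdep}
For $v\in\R^p$ and $W=K^{-1}\sum_iv_iK_i$,
\begin{equation}\label{gain}
\var_\theta\{v'g(\theta,N)\}-\var_\theta\{v'g^d(\theta,N)\}
=\frac1{4N}\sum_{\substack{k<\ell\\ \text{in the same block}}}
(W_{k\ell}+W_{\ell k})^2 .
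\end{equation}
In particular, (\ref{bound}) also holds for $g^d$.
\end{theorem}

This is their Theorem 3.1 with two small corrections. The arXiv version
prints the factor as $2/N$, and it describes membership of the same block by
$\lfloor k/N\rfloor=\lfloor\ell/N\rfloor$ where ceilings are needed. As a
check, take (\ref{example}) with $N=2$. The dependent design then gives the
trace exactly, so the variance falls by $(1+1/c)^2/8$, in agreement with
(\ref{gain}). Their conclusion that the dependent design is never worse is
unaffected.

\section{Discussion}\label{secdisc}

Our proof shares its outline with that of \citet{sca}: separate the two
sources of randomness, discard a diagonal term and compare two traces. The
simplification lies in the comparison, which takes up nearly all of their
proof and is here the single display (\ref{square}). There is no change of
basis, no sum over pairs of eigenvalues and no ratio to maximize, nor is
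Bourin's auxiliary semi-inner product needed. The spectral theorem enters
only to define $K^{1/2}$ and to bound the eigenvalues of $H^2+H^{-2}$. A
smaller saving comes from fixing the direction $v$ at the outset, which
removes the fourfold sum in their formula (2.2) for the covariance of two
quadratic forms.

Example (\ref{example}) shows that no argument can give a better constant in
terms of $N$ and $\kappa$ alone. The experiments of \citet{sca} indicate
that the actual loss can be much smaller for particular spatial models, and
a bound reflecting this would have to use further information about the
model.

\appendix
\section*{Appendix: Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{proof}[Proof of Theorem \ref{tmain}]
Fix $v\in\R^p$ and put $W=K^{-1}\sum_iv_iK_i$, so that
$v'\I v=\frac12\tr(W^2)$. Since $U_{jk}^2=1$,
\begin{equation}\label{split}
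v'g=v's-\frac1{2N}\sum_{j=1}^N\sum_{k<\ell}
(W_{k\ell}+W_{\ell k})U_{jk}U_{j\ell}.
\end{equation}
The products $U_{jk}U_{j\ell}$ in this sum have mean zero, are orthonormal
and are independent of $s$. Therefore
\begin{equation}\label{signs}
\var(v'g)-v'\I v=\frac1{4N}\sum_{k<\ell}(W_{k\ell}+W_{\ell k})^2
\le\frac{\|W+W'\|^2}{8N}=\frac{\tr(W^2)+\tr(WW')}{4N}.
\end{equation}

The matrix $B=K^{1/2}WK^{-1/2}=K^{-1/2}(\sum_iv_iK_i)K^{-1/2}$ is symmetric,
with $\tr(W^2)=\tr(B^2)$ and $\tr(WW')=\tr(K^{-1}BKB)$. Let
$H=K/\sqrt{\lambda_{\min}\lambda_{\max}}$. The eigenvalues of $H^2$ lie in
$[\kappa^{-1},\kappa]$, an interval on which
$x+x^{-1}\le\kappa+\kappa^{-1}$, so
$H^2+H^{-2}\preceq(\kappa+\kappa^{-1})I$. Thus
\begin{equation}\label{square}
\begin{aligned}
2\tr(WW')=2\langle BH^{-1},HB\rangle
&\le\|BH^{-1}\|^2+\|HB\|^2\\
&=\tr\{B(H^{-2}+H^2)B\}\le(\kappa+\kappa^{-1})\tr(B^2).
\end{aligned}
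\end{equation}
As $\tr(B^2)=\tr(W^2)=2v'\I v$, the right side of (\ref{signs}) is at most
\[
\frac{2+\kappa+\kappa^{-1}}{4N}\,v'\I v
=\frac{(\kappa+1)^2}{4N\kappa}\,v'\I v .
\]
This holds for every $v$, which is (\ref{bound}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{tdep}]
The entries in (\ref{design}) are $\pm1$, so (\ref{split}) holds for $g^d$.
If $k<\ell$ occupy positions $a\ne b$ of one block, then
$\sum_jU_{jk}U_{j\ell}=x_kx_\ell\sum_j\beta_{ja}\beta_{jb}=0$, and the pair
drops out. If they lie in blocks $r\ne t$, then $U_{jk}U_{j\ell}$ is a fixed
sign times $x_kx_\ell Y_{jr}Y_{jt}$. Different triples $(j,k,\ell)$ of this
kind give products of different nonempty sets of independent signs, so these
terms again have mean zero and are orthonormal. The first equality in
(\ref{signs}) therefore holds for $g^d$ with the sum restricted to pairs in
different blocks. Subtracting gives (\ref{gain}).
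\end{proof}

\end{document}
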